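\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[On Atoms of Semicircular Random Variables]
{On Atoms of Operator-valued Semicircular Random Variables Beyond the Tracial Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a centered $M_n(\C)$-valued semicircular random variable with an arbitrary completely positive variance $\eta$ has no atom at zero if and only if $c^{1/2}\eta(c)c^{1/2}$ comes arbitrarily close to the identity for positive definite $c$. We also give a sharp lower bound for the mass of the atom. For any mean and any normal variance on a von Neumann algebra, we represent the weight of each atom as the greatest solution of a system of linear operator inequalities. In the matrix case we characterize the purely atomic distributions. When the mean is diagonal and $\eta$ preserves the diagonal matrices, we prove the sharp bound $2^n-1$ for the number of atoms.
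\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables were introduced by Voiculescu \cite{V} as the central limits for freeness with amalgamation. Such a variable is described by its mean $D$ and its variance $\eta$, and Speicher \cite{Sp} showed that every completely positive map occurs as a variance. Variances which are self-dual with respect to a trace arise from Gaussian band matrices \cite{Sh}. Those which are not self-dual arise, for instance, from Green functions on trees of finite cone type \cite{KLW,HSX}. Speicher asked when the distribution of a matrix-valued semicircular random variable has a discrete part. In response, Soltanifar \cite[Theorem 4.1]{So} proved that there is an atom at zero if $D=0$ and $\eta$ is nilpotent, and observed that this condition is not necessary.

The question has since been settled for self-dual variances on $M_n(\C)$, that is, in the tracial case. By Shlyakhtenko and Skoufranis \cite{SS} all masses are then multiples of $1/n$, so there are at most $n$ atoms. Mai, Speicher and Yin \cite{MSY} expressed the masses through the inner rank; see also \cite{HMS}. In particular, for $D=0$ there is an atom at zero exactly when $\eta$ lowers the rank of some positive matrix, which is Gurvits' obstruction to operator scaling \cite{G}. Hirai \cite{Hi} gave a quantitative form of this obstruction, and Kargin \cite{K} related exact scalability to regularity of the density at zero. However, a nonzero nilpotent map is never self-dual, so these results do not cover Soltanifar's theorem. Less is known without self-duality. Belinschi, Bercovici and Liu \cite{BBL} derived necessary conditions for atoms of operator-valued free sums, and their sharpest conclusions require a trace. Huang, Su and Xu \cite{HSX} showed that irreducible non-symmetric variances on the diagonal algebra produce finitely many atoms.

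Our main result (Theorem \ref{th:main}) replaces nilpotency by a necessary and sufficient condition, valid for every variance on $M_n(\C)$. Let $\kappa(\eta)\in[1,\infty]$ be the infimum, over positive definite $c$, of the condition number of $c^{1/2}\eta(c)c^{1/2}$. If $D=0$, then there is an atom at zero if and only if $\kappa(\eta)>1$. Its mass is at least $(1-1/\kappa(\eta))/n$, and this is sharp for every $n\geq2$ and every value of $\kappa(\eta)$. A dual formula for $\kappa(\eta)$ provides a certificate whenever the atom is present. Soltanifar's theorem falls under the extreme case $\kappa(\eta)=\infty$, and for self-dual $\eta$ the criterion reduces to the rank condition above. In general no rank condition can decide the question.

The proof rests on an exact representation of the weight of an atom (Theorem \ref{th:weight}). This holds at every real point, for every mean and every normal variance on a von Neumann algebra. We then prove a partial converse of Soltanifar's theorem: an $M_n(\C)$-valued semicircular random variable has a purely atomic distribution exactly when its matrix continued fraction is stationary after $n$ steps, and this forces $\eta$ to be nilpotent (Theorem \ref{th:pure}). Finally, if $D$ is diagonal and $\eta$ preserves the diagonal matrices, there are at most $2^n-1$ atoms, and a nilpotent variance attains this number (Theorem \ref{th:count}). We do not know whether this bound holds without the diagonal assumption.

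Two of our methods are borrowed from other subjects. The description of an optimal cost as the greatest solution of a dissipation inequality comes from Willems' work in control theory \cite{W}. The approximation of a nonexpansive map by strict contractions, leading to a formula of Collatz--Wielandt type, is standard in nonlinear Perron--Frobenius theory \cite{LN,GV}. The three remaining sections contain the preliminaries, the representation of atoms, and the results on matrix-valued variables.

\section{Preliminaries}

We refer to \cite{V,Sp} for operator-valued free probability and to \cite{P} for completely positive maps. Throughout, $B\subseteq B(H)$ is a von Neumann algebra, $A\supseteq B$ is a $C^*$-algebra with the same unit, and $E:A\to B$ is a conditional expectation. We do not assume that $E$ is faithful or that it preserves a trace. We write $c>0$ when $c$ is positive and invertible, and $\C^+$ for the upper half-plane.

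\begin{definition}
A self-adjoint $s\in A$ is a \emph{$B$-valued semicircular random variable} if its $B$-valued free cumulants of order greater than two vanish. Its \emph{mean} is $D=E(s)$, and its \emph{variance} is the completely positive map $\eta(b)=E((s-D)b(s-D))$. It is \emph{centered} if $D=0$.
\end{definition}

We always assume that $\eta$ is normal, which is automatic for $B=M_n(\C)$. Put $G(z)=E((z-s)^{-1})$ for $z\in\C^+$. The equation below is from \cite{V,Sp}, and its unique solvability is due to Helton, Rashidi Far and Speicher \cite{HRS}.

\begin{theorem}\label{th:dyson}
For $z\in\C^+$, the equation
\begin{equation}\label{eq:dyson}
G^{-1}=z-D-\eta(G)
\end{equation}
has exactly one solution $G\in B$ with $-\im G>0$, namely $G(z)$.
\end{theorem}

For a normal state $\Phi$ on $B$, the \emph{distribution} $\mu_s$ is the probability measure with Cauchy transform $\Phi\circ G$. For $B=M_n(\C)$ we always take $\Phi=\tr_n=\frac1n\Tr$. Given $\lambda\in\R$ and $\eps>0$, write
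$$
G(\lambda+i\eps)=R_\eps-iW_\eps,\qquad R_\eps=R_\eps^*,\qquad
W_\eps=\eps E\big(((\lambda-s)^2+\eps^2)^{-1}\big)>0 .
$$
As $\eps\downarrow0$, the elements $\eps W_\eps$ decrease.

\begin{definition}
The \emph{weight} of $s$ at $\lambda$ is the strong limit $\Delta_\lambda=\lim_{\eps\downarrow0}\eps W_\eps\in B$.
\end{definition}

By dominated convergence, $\mu_s(\{\lambda\})=\Phi(\Delta_\lambda)$. If $s$ is centered, its odd moments vanish. At $\lambda=0$ we then have $R_\eps=0$, and \eqref{eq:dyson} becomes
\begin{equation}\label{eq:W}
W_\eps^{-1}=\eps+\eta(W_\eps).
\end{equation}

By Stinespring's theorem we may fix a normal unital representation $\pi$ of $B$ on a Hilbert space $H_1$ and a bounded operator $V:H\to H_1$ such that
$$
\eta(b)=V^*\pi(b)V\qquad(b\in B).
$$
For $B=M_n(\C)$ we write $\eta(b)=\sum_{j=1}^d a_jba_j^*$ and take $Vy=(a_j^*y)_{j=1}^d$ and $\pi(b)=\diag(b,\dots,b)$. Then $VXV^*$ is the block matrix $(a_j^*Xa_k)_{j,k=1}^d$.

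We shall also use three classical facts.
\begin{enumerate}
\item[(a)] If $0\leq b\leq b'$ and $0<\theta<1$, then $b^\theta\leq b'^{\,\theta}$ (L\"owner--Heinz).
\item[(b)] The positive definite matrices are complete in Thompson's metric $\varrho(c,c')=\min\{r\geq0:e^{-r}c\leq c'\leq e^rc\}$; see \cite{LN}.
\item[(c)] A subset of $\R$ defined by a first-order formula in real polynomial inequalities is a finite union of points and intervals (Tarski--Seidenberg).
\end{enumerate}

\section{Representation of Atoms Using Operator Inequalities}

The number $\langle\Delta_\lambda x,x\rangle$ is the squared distance from $x$ to the range of $\lambda-s$ in a suitable representation. We solve this least squares problem with one component of the unknown vector prescribed, because the constrained problem satisfies a closed recursion.

\begin{lemma}\label{lem:ls}
Let $T$ be a bounded self-adjoint operator on a Hilbert space $\mathcal H$, let $\iota:H_0\to\mathcal H$ be an isometry, and let $\eps>0$. Write $\iota^*(T+i\eps)^{-1}\iota=R-iW$ with $R,W$ self-adjoint. Then for $x,y\in H_0$,
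$$
\min_{\iota^*\phi=y}\big(\|\iota x-T\phi\|^2+\eps^2\|\phi\|^2\big)
=\eps\langle Wx,x\rangle+\eps\langle W^{-1}(y-Rx),y-Rx\rangle .
$$
\end{lemma}

\begin{proof}
Put $Q=T^2+\eps^2$, so that $R=\iota^*Q^{-1}T\iota$ and $W=\eps\iota^*Q^{-1}\iota>0$. Substitute $\psi=\phi-Q^{-1}T\iota x$. The quantity to be minimized becomes $\eps\langle Wx,x\rangle+\langle Q\psi,\psi\rangle$, and the constraint becomes $\iota^*\psi=h$, where $h=y-Rx$. The vector $\psi_0=\eps Q^{-1}\iota W^{-1}h$ satisfies this constraint, and $Q\psi_0$ is orthogonal to $\ker\iota^*$. Hence $\psi_0$ is the minimizer, and $\langle Q\psi_0,\psi_0\rangle=\eps\langle W^{-1}h,h\rangle$.
\end{proof}

For a self-adjoint $K\in M_2(B)$ and $x,y\in H$, put $K[x,y]=\langle K(x\oplus y),x\oplus y\rangle$. Let $K_\pi$ be the matrix obtained by applying $\pi$ to the entries of $K$, and define $K_\pi[v,u]$ for $v,u\in H_1$ in the same way.

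\begin{theorem}\label{th:weight}
Let $s$ be a $B$-valued semicircular random variable with mean $D$ and normal variance $\eta$, and let $\lambda\in\R$. Then $\Delta_\lambda$ is the greatest self-adjoint $X\in B$ for which there is a self-adjoint $K\in M_2(B)$ with
\begin{equation}\label{eq:K}
\langle Xx,x\rangle\leq K[x,y]\leq\|x-(\lambda-D)y+V^*u\|^2+K_\pi[Vy,u]
\end{equation}
for all $x,y\in H$ and $u\in H_1$.
\end{theorem}

\begin{proof}
\emph{Claim (1): There is a $K$ for which \eqref{eq:K} holds with $X=\Delta_\lambda$.}

Apply Stinespring's theorem to the unital completely positive map $\pi\circ E$. We obtain an isometry $\iota_1:H_1\to\mathcal H_1$ and a bounded self-adjoint operator $S_1$ on $\mathcal H_1$ with $\iota_1^*(z-S_1)^{-1}\iota_1=\pi(G(z))$. On $H\oplus\mathcal H_1$ define
$$
S=\begin{pmatrix}D&V^*\iota_1^*\\ \iota_1V&S_1\end{pmatrix},
$$
and let $\iota$ be the inclusion of $H$. The Schur complement formula and \eqref{eq:dyson} give $\iota^*(z-S)^{-1}\iota=G(z)$.

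Define a positive element $K^\eps\in M_2(B)$ by
\begin{equation}\label{eq:Keps}
K^\eps[x,y]=\eps\langle W_\eps x,x\rangle+\eps\langle W_\eps^{-1}(y-R_\eps x),y-R_\eps x\rangle .
\end{equation}
By Lemma \ref{lem:ls} for $T=\lambda-S$, these elements decrease as $\eps\downarrow0$, and their strong limit $K\in M_2(B)$ satisfies
$$
K[x,y]=\inf_{\iota^*\phi=y}\|\iota x-(\lambda-S)\phi\|^2 .
$$
The same lemma for $T=\lambda-S_1$, together with the normality of $\pi$, gives
$$
K_\pi[v,u]=\inf_{\iota_1^*\phi_1=u}\|\iota_1v-(\lambda-S_1)\phi_1\|^2 .
$$
If $\phi=y\oplus\phi_1$ and $\iota_1^*\phi_1=u$, then
$$
\|\iota x-(\lambda-S)\phi\|^2=\|x-(\lambda-D)y+V^*u\|^2+\|\iota_1Vy-(\lambda-S_1)\phi_1\|^2 .
$$
Taking the infimum over such $\phi_1$ proves the second inequality in \eqref{eq:K}. The first follows from \eqref{eq:Keps}, since $\eps W_\eps\geq\Delta_\lambda$.

\smallskip
\emph{Claim (2): If $X$ and $K$ satisfy \eqref{eq:K}, then $X\leq\Delta_\lambda$.}

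Fix $\eps>0$, write $G=G(\lambda+i\eps)$, and consider the positive map $\Psi(b)=G^*\eta(b)G$. Define a self-adjoint $Z\in B$ by $\langle Zx,x\rangle=K[x,Gx]$. In \eqref{eq:K} choose $y=Gx$ and $u=\pi(G)Vy$. Then
$$
x-(\lambda-D)y+V^*u=i\eps Gx,\qquad K_\pi[Vy,u]=\langle\pi(Z)Vy,Vy\rangle ,
$$
where the first identity is \eqref{eq:dyson}. Consequently
$$
X\leq Z\leq\eps^2G^*G+\Psi(Z).
$$
Taking imaginary parts in \eqref{eq:dyson} gives
$$
W_\eps=\eps G^*G+\Psi(W_\eps).
$$
So $Y=Z-\eps W_\eps$ satisfies $Y\leq\Psi(Y)$. Since $G^*G>0$, we also have $\Psi(W_\eps)\leq\theta W_\eps$ for some $0<\theta<1$. Choose $C>0$ with $Y\leq CW_\eps$. Then $Y\leq\Psi^k(Y)\leq C\theta^kW_\eps$ for all $k$, so $Y\leq0$. Thus $X\leq\eps W_\eps$ for every $\eps>0$, and the claim follows.
\end{proof}

For a centered variable at the origin, the auxiliary matrix $K$ can be eliminated.

\begin{corollary}\label{cor:centered}
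If $D=0$, then $\Delta_0$ is the greatest positive $X\in B$ such that
\begin{equation}\label{eq:X}
\langle Xx,x\rangle\leq\|x+V^*u\|^2+\langle\pi(\eta(X))u,u\rangle\qquad(x\in H,\ u\in H_1).
\end{equation}
\end{corollary}

\begin{proof}
Let $\lambda=0$, $X\geq0$ and $K=\diag(X,\eta(X))$. The first inequality in \eqref{eq:K} is then automatic. The second is \eqref{eq:X} with $\langle\eta(X)y,y\rangle$ added to both sides. Hence \eqref{eq:X} implies $X\leq\Delta_0$.

By \eqref{eq:W} and \eqref{eq:Keps}, we have $K^\eps=\diag(\eps W_\eps,\eps^2+\eta(\eps W_\eps))$. So the matrix constructed in Claim (1) is $\diag(\Delta_0,\eta(\Delta_0))$, and $\Delta_0$ satisfies \eqref{eq:X}.
\end{proof}

\section{Existence and Number of Atoms of Matrix-Valued Semicircular Random Variables}

In this section $B=M_n(\C)$. We first decide when a centered variable has an atom at zero, and then turn to the discrete part as a whole.

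\begin{definition}
For a completely positive map $\eta$ on $M_n(\C)$, put
$$
\kappa(\eta)=\inf\big\{\beta/\alpha:\ 0<\alpha\leq\beta,\ \ \alpha c^{-1}\leq\eta(c)\leq\beta c^{-1}\text{ for some }c>0\big\},
$$
where $\inf\emptyset=\infty$. For $0<t<\infty$, a nonzero positive matrix $X$ is called \emph{$t$-expanding} if
$$
t\,VXV^*\leq\pi(\eta(X)).
$$
\end{definition}

Thus $\kappa(\eta)=\infty$ exactly when $\eta(1)$ is singular. Since $c$ may be multiplied by a scalar, $\kappa(\eta)=1$ exactly when $\inf_{c>0}\|c^{1/2}\eta(c)c^{1/2}-1\|=0$.

For $\delta>0$ and $F=\pi(\delta+\eta(X))^{-1/2}VX^{1/2}$, the inequalities $FF^*\leq1/t$ and $F^*F\leq1/t$ are equivalent. Hence a nonzero $X\geq0$ is $t$-expanding if and only if
\begin{equation}\label{eq:exp}
X^{1/2}\,\eta\big((\delta+\eta(X))^{-1}\big)\,X^{1/2}\leq1/t\qquad\text{for all }\delta>0 .
\end{equation}
In particular, the notion depends only on $\eta$.

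\begin{theorem}\label{th:main}
Let $s$ be a centered $M_n(\C)$-valued semicircular random variable with arbitrary variance $\eta$, and let $\kappa=\kappa(\eta)$. Then:
\begin{enumerate}
\item[(i)] $\mu_s$ has an atom at zero if and only if $\kappa>1$.
\item[(ii)] For $0<t<\infty$, a $t$-expanding matrix exists if and only if $t\leq\kappa$.
\item[(iii)] We have
$$
\mu_s(\{0\})\geq\frac1n\Big(1-\frac1\kappa\Big).
$$
For every $n\geq2$ and every prescribed $\kappa\in[1,\infty]$, some variance gives equality.
\item[(iv)] $\mu_s([-r,r])=O(r)$ as $r\downarrow0$ if and only if $\eta(c)=c^{-1}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Claim (1): If $X$ is $t$-expanding, then $t\leq\kappa$.}

Let $\alpha c^{-1}\leq\eta(c)\leq\beta c^{-1}$. Rescale $X$ so that $\|X^{1/2}c^{-1}X^{1/2}\|=1$. Then $X\leq c$, and therefore $tVXV^*\leq\pi(\eta(c))\leq\beta\pi(c)^{-1}$. It follows that
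$$
\beta\geq t\|\pi(c)^{1/2}VX^{1/2}\|^2=t\|X^{1/2}\eta(c)X^{1/2}\|\geq t\alpha .
$$

\smallskip
\emph{Claim (2): Some $X$ is $t$-expanding for every finite $t$ with $0<t\leq\kappa$.}

If $\eta(1)=V^*V$ is singular, the projection $X$ onto its kernel satisfies $VX=0$ and has this property. So assume $\eta(1)>0$, in which case $\kappa<\infty$. Put $N=\|\eta(1)\|$ and let $0<\theta<1$.

By the L\"owner--Heinz inequality, the map $c\mapsto\eta(c)^{-\theta}$ is a contraction with ratio $\theta$ in Thompson's metric. Its fixed point $c>0$ satisfies $\eta(c)=c^{-1/\theta}$. Let $M$ and $m$ be the largest and smallest eigenvalues of $c$. Since $c^{1/2}\eta(c)c^{1/2}=c^{1-1/\theta}$ and $m^{-1/\theta}=\|\eta(c)\|\leq NM$, we get
\begin{equation}\label{eq:kM}
\kappa\leq(M/m)^{1/\theta-1}\leq N^{1-\theta}M^{1/\theta-\theta}.
\end{equation}
Put $X_\theta=c/M$. For $\delta>0$, the scalar inequality $\delta+r\geq\delta^{1-\theta}r^\theta$ gives
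$$
\delta+\eta(X_\theta)\geq\delta^{1-\theta}\eta(X_\theta)^\theta=\delta^{1-\theta}M^{-\theta}c^{-1}.
$$
Taking inverses, applying $\eta$ and using \eqref{eq:kM}, we obtain
$$
\eta\big((\delta+\eta(X_\theta))^{-1}\big)\leq\delta^{\theta-1}M^{\theta-1/\theta}X_\theta^{-1/\theta}
\leq\frac{(N/\delta)^{1-\theta}}{\kappa}\,X_\theta^{-1/\theta}.
$$
Multiply on both sides by $X_\theta^{1/(2\theta)}$, and let $\theta\uparrow1$ along a sequence for which $X_\theta$ converges to some $X$. Then $\|X\|=1$. Moreover $X_\theta^{1/(2\theta)}\to X^{1/2}$, because $r^{1/(2\theta)}\to r^{1/2}$ uniformly on $[0,1]$. In the limit we get \eqref{eq:exp} with $t=\kappa$. This proves the claim, and with it (ii).

\smallskip
\emph{Claim (3): $\|\Delta_0\|\geq1-1/\kappa$.}

By \eqref{eq:W} we have $W_\eps^{1/2}\eta(W_\eps)W_\eps^{1/2}=1-\eps W_\eps$, so
$$
(1-\|\eps W_\eps\|)W_\eps^{-1}\leq\eta(W_\eps)\leq W_\eps^{-1}.
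$$
Hence $1-\|\eps W_\eps\|\leq1/\kappa$. In finite dimensions $\eps W_\eps\to\Delta_0$ in norm, and the claim follows. Since $\tr_n\Delta_0\geq\|\Delta_0\|/n$, this proves the inequality in (iii) and the ``if'' part of (i).

\smallskip
\emph{Claim (4): If $\Delta_0\neq0$, then $\Delta_0$ is $t$-expanding for some $t>1$.}

Let $p$ be the support projection of $\Delta_0$ and $m$ its least positive eigenvalue, so that $mp\leq\Delta_0$. Given $u\in H_1$, put $h=V^*u$ and apply \eqref{eq:X} with $X=\Delta_0$ and $x=-(1+mp)h$. This yields
\begin{align*}
(1+m)^2\langle\Delta_0h,h\rangle&\leq m^2\|ph\|^2+\langle\pi(\eta(\Delta_0))u,u\rangle\\
&\leq m\langle\Delta_0h,h\rangle+\langle\pi(\eta(\Delta_0))u,u\rangle .
\end{align*}
Thus $\Delta_0$ is $(1+m+m^2)$-expanding. Together with Claim (1), this completes the proof of (i).

\smallskip
To see that (iii) is sharp, let $n\geq2$ and $k\in[1,\infty]$. In terms of the matrix units $e_{jl}$, define
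$$
\eta(b)=k^{-1}b_{22}e_{11}+b_{11}(1-e_{11}).
$$
The choice $c=1$ shows $\kappa\leq k$. By \eqref{eq:exp}, $e_{11}$ is $t$-expanding for every finite $t\leq k$, so $\kappa=k$. Equation \eqref{eq:W} gives $W_\eps=\diag(w_1,w_2,\dots,w_2)$, where
$$
w_1(\eps+w_2/k)=1,\qquad w_2(\eps+w_1)=1 .
$$
The limits $x_j=\lim\eps w_j$ therefore satisfy $x_1x_2=0$ and $x_1=1-(1-x_2)/k$. Hence $x_2=0$ and $x_1=1-1/k$, as required.

\smallskip
It remains to prove (iv). We have
$$
\frac{\mu_s([-\eps,\eps])}{2\eps}\leq\tr_nW_\eps=\int_0^\infty\mu_s([-r,r])\frac{2\eps r}{(\eps^2+r^2)^2}\,dr .
$$
So $\mu_s([-r,r])=O(r)$ if and only if $W_\eps$ stays bounded as $\eps\downarrow0$. If it does, then by \eqref{eq:W} any limit point $c\geq0$ satisfies $c\,\eta(c)=1$.

Conversely, let $\eta(c)=c^{-1}$ and $0<\alpha\leq c\leq\beta$. Let $M$ be the least number with $W_\eps\leq Mc$. By \eqref{eq:W}, $W_\eps^{-1}\leq(\eps\beta+M)c^{-1}$. Inserting the resulting lower bound for $W_\eps$ into \eqref{eq:W}, we find
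$$
W_\eps^{-1}\geq\Big(\eps\alpha+\frac1{\eps\beta+M}\Big)c^{-1}.
$$
By the minimality of $M$, this gives $\eps\alpha\leq M^{-1}-(\eps\beta+M)^{-1}\leq\eps\beta M^{-2}$. Thus $M^2\leq\beta/\alpha$ for every $\eps$, which completes the proof.
\end{proof}

The first part of the next corollary contains \cite[Theorem 4.1]{So}. The second covers all variances with a single Kraus operator, the form used in the examples of \cite{So}.

\begin{corollary}\label{cor:one}
Let $s$ be a centered $M_n(\C)$-valued semicircular random variable with variance $\eta$.
\begin{enumerate}
\item[(i)] If $\eta(1)$ is singular, and in particular if $\eta$ is nilpotent, then $\mu_s(\{0\})\geq1/n$.
\item[(ii)] If $\eta(b)=aba^*$, then $\mu_s(\{0\})=0$ if and only if $a$ is invertible and all eigenvalues of $(a^*)^{-1}a$ have modulus one.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\eta(1)$ is singular, then $\kappa(\eta)=\infty$ and Theorem \ref{th:main}(iii) applies. If instead $\eta(1)\geq\alpha>0$, then $\eta^k(1)\geq\alpha^k$ for all $k$, so $\eta$ is not nilpotent.

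(ii) By (i) we may assume that $a$ is invertible. Put $C=(a^*)^{-1}a$ and let $\rho$ be its spectral radius. A nonzero $X\geq0$ is $t$-expanding exactly when $tX\leq CXC^*$. Iterating this gives $t^k\leq\|C^k\|^2$, so $t\leq\rho^2$. The value $t=\rho^2$ is attained by $X=vv^*$ for a suitable eigenvector $v$ of $C$. Hence $\kappa(\eta)=\rho^2$. Since $|\det C|=1$, the assertion follows.
\end{proof}

The following examples place Theorem \ref{th:main} among the earlier results.

\begin{remarks}
(i) If $\eta$ is self-dual with respect to $\Tr$, then
$$
\kappa(\eta)=\max_{0\neq X\geq0}\frac{\rank X}{\rank\eta(X)},
$$
so Theorem \ref{th:main}(i) recovers the criterion of \cite{MSY}. Indeed, taking the trace in \eqref{eq:exp} and letting $\delta\downarrow0$ shows that $t\rank\eta(X)\leq\rank X$ for every $t$-expanding $X$. With Theorem \ref{th:main}(ii), this gives one inequality.

For the other, let $X\geq0$ and $\alpha c^{-1}\leq\eta(c)\leq\beta c^{-1}$. Let $q$ be the support projection of $c^{-1/2}Xc^{-1/2}$. Then $Z=c^{1/2}qc^{1/2}\leq c$ has the same range as $X$, and
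$$
\alpha\rank X=\alpha\Tr(Zc^{-1})\leq\Tr(Z\eta(c))=\Tr(c^{1/2}\eta(Z)c^{1/2})\leq\beta\rank\eta(X).
$$

(ii) In general, ranks do not decide whether there is an atom. Let $D=0$ and $\eta(b)=aba^*$, where
$$
a=\begin{pmatrix}1&\gamma\\0&1\end{pmatrix},\qquad\gamma\in\R .
$$
This variance preserves the rank of every matrix. The matrix $(a^*)^{-1}a$ has determinant $1$ and trace $2-\gamma^2$. By Corollary \ref{cor:one}, there is an atom at zero exactly when $|\gamma|>2$.

(iii) Unlike Theorem \ref{th:weight}, Theorem \ref{th:main}(i) needs finite dimension. On $B(\ell_2(\mathbb N))$ let $D=0$ and $\eta(b)=vbv^*$, where
$$
v=\sum_k\omega_k^{1/2}e_{k,k+1},\qquad\omega_{2j-1}=\Big(\frac{j}{j+1}\Big)^2,\qquad\omega_{2j}=1 .
$$
By \cite[Theorem 3.1]{So}, the distribution in the vector state of $e_1$ is the spectral measure of the Jacobi matrix $v+v^*$. It has an atom at zero, because $\sum_j(-1)^jj^{-1}e_{2j-1}$ lies in the kernel. Yet $\kappa(\eta)=1$. To see this, take $c=\diag(c_k)$ with $c_k=1$ for $k\geq N$ and $c_k=(\omega_kc_{k+1})^{-1}$ for $k<N$, and let $N\to\infty$.

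(iv) The value $\tr_n(1-q)$ found for the mass at the end of the proof of \cite[Theorem 4.1]{So} is in general only a lower bound. For $n=3$ and $\eta(b)=aba^*$ with $a=e_{12}+e_{23}$, that value is $1/3$. However,
$$
G(z)=\diag\Big(\frac{z^2-1}{z(z^2-2)},\ \frac z{z^2-1},\ \frac1z\Big),
$$
so the mass is $1/2$. The exact mass is always given by Corollary \ref{cor:centered}.
\end{remarks}

We now allow an arbitrary mean. Define the convergents of the continued fraction \eqref{eq:dyson} by
$$
G_0(z)=0,\qquad G_{k+1}(z)=\big(z-D-\eta(G_k(z))\big)^{-1}\qquad(z\in\C^+).
$$

\begin{theorem}\label{th:pure}
Let $s$ be an $M_n(\C)$-valued semicircular random variable with arbitrary mean and variance. Then $\mu_s$ is purely atomic if and only if $G_{n+1}=G_n$ on $\C^+$. In that case $G=G_n$ and $\eta$ is nilpotent.
\end{theorem}

\begin{proof}
If $G_{n+1}=G_n$, then $G=G_n$ by Theorem \ref{th:dyson}. Thus $G$ is rational and $\mu_s$ has finite support.

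For the converse we use the Fock model. On $\bigoplus_{k\geq0}\C^n\otimes(\C^d)^{\otimes k}$ let matrices act on the first factor, and put
$$
L(x\otimes w)=\sum_ja_j^*x\otimes e_j\otimes w,\qquad J=D+L+L^* .
$$
Then $L^*bL=\eta(b)$. Let $J_k$ be the compression of $J$ to the levels $0,\dots,k-1$. By the Schur complement formula and induction, the compression of $(z-J_k)^{-1}$ to level $0$ is $G_k(z)$.

Let $\im z>\|L\|$, write $G=G(z)$, and let $x\in\C^n$. Since $\|G\|\leq1/\im z$, the series
$$
\phi=\sum_{k\geq0}(GL)^kGx
$$
converges. Using \eqref{eq:dyson} on each level, we find $(z-J)\phi=x$. Thus the compression of $(z-J)^{-1}$ to level $0$ is $G(z)$. Consequently $\mu_s$ is the average of the spectral measures of $J$ at the basis vectors of level $0$.

Now suppose that $\mu_s$ is purely atomic. By Theorem \ref{th:weight}, a point $\lambda$ is an atom exactly when \eqref{eq:K} has a solution with $\Tr X>0$. The set of atoms is countable, so by the Tarski--Seidenberg theorem it is finite. Let $f$ be the monic polynomial, of degree $m$ say, whose zeros are the atoms. Then $f(J)x=0$ for all $x\in\C^n$. The component of this vector on level $m$ is $L^mx$. Hence $\eta^m(1)=0$, and $\eta^m=0$ by positivity.

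Since $f(J)x=0$, the vector $\phi=(z-J)^{-1}x$ is obtained from $x$ by a polynomial in $J$ of degree less than $m$. So $(GL)^mGx=0$ for all $x$, which means that all products of $m$ of the matrices $Ga_j^*$ vanish. The decreasing chain of subspaces
$$
U_0=\C^n,\qquad U_{k+1}=\sum_jGa_j^*U_k
$$
therefore reaches zero. It decreases strictly until it does so, and hence $U_n=0$. Thus $\phi$ is supported on the levels below $n$, and $(z-J_k)\phi=x$ for all $k\geq n$. It follows that $G_k(z)=G(z)$ for $k\geq n$, and by analyticity this holds on all of $\C^+$.
\end{proof}

Our last result counts the atoms in the setting of the vector Dyson equation studied in \cite{HSX}, with no irreducibility assumption. Its proof compares the signs of square summable solutions at two spectral parameters, in the manner of Sturm's comparison theorem.

\begin{theorem}\label{th:count}
Let $s$ be an $M_n(\C)$-valued semicircular random variable. Suppose that $D$ is diagonal and that $\eta$ maps diagonal matrices to diagonal matrices. Then $\mu_s$ has at most $2^n-1$ atoms. For every $n$ this number is attained with $D=0$ and a nilpotent $\eta$.
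\end{theorem}

\begin{proof}
By Theorem \ref{th:dyson}, applied to the diagonal subalgebra and to $M_n(\C)$, we have $G=\diag(g_1,\dots,g_n)$. Each $g_j$ is the Cauchy transform of a probability measure $\mu_j$, we have $\mu_s=\frac1n\sum_j\mu_j$, and
\begin{equation}\label{eq:vec}
\frac1{g_j}=z-D_{jj}-\sum_k\omega_{jk}g_k,\qquad\omega_{jk}=\eta(e_{kk})_{jj}\geq0 .
\end{equation}
We shall map the atoms injectively to the nonempty subsets of $\{1,\dots,n\}$.

Let $\mathcal T_j$ be the set of paths $\gamma=(j_0,\dots,j_r)$, $r\geq0$, with $j_0=j$ and $\omega_{j_{l-1}j_l}>0$ for all $l$. It is a tree with root $o=(j)$, in which the parent of a path is obtained by deleting its last entry. Let $T_j$ be the bounded self-adjoint operator on $\ell_2(\mathcal T_j)$ whose diagonal entry at $\gamma$ is $D_{j_rj_r}$, whose entry between $\gamma$ and its parent is $\omega_{j_{r-1}j_r}^{1/2}$, and whose other entries vanish.

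Fix $\lambda\in\R$, evaluate all $g_k$ at $z=\lambda+i\eps$, and put
$$
\psi_j^\eps(\gamma)=\prod_{l=1}^r\omega_{j_{l-1}j_l}^{1/2}\,g_{j_l},\qquad w_j=-\im g_j,\qquad N_j=\frac{w_j}{\eps|g_j|^2}.
$$
Equation \eqref{eq:vec} shows that, at every vertex,
\begin{equation}\label{eq:tree}
(z-T_j)\psi_j^\eps=g_j^{-1}\delta_o .
\end{equation}
The imaginary part of \eqref{eq:vec} reads
\begin{equation}\label{eq:N}
N_j=1+\sum_k\omega_{jk}\frac{w_k}\eps=1+\sum_k\omega_{jk}|g_k|^2N_k .
\end{equation}
Iterating \eqref{eq:N} gives $\|\psi_j^\eps\|^2\leq N_j$.

Call $j$ \emph{regular} if $N_j$ stays bounded as $\eps\downarrow0$. Suppose that $j$ is regular and $\omega_{jk}>0$. By \eqref{eq:N}, the quantity $w_k/\eps=\int|z-t|^{-2}d\mu_k(t)$ is bounded, so $c_k=\int(\lambda-t)^{-2}d\mu_k(t)$ is finite. Dominated convergence now gives
\begin{equation}\label{eq:g}
g_k=g_k^0-i\eps(c_k+o(1)),\qquad g_k^0=\int\frac{d\mu_k(t)}{\lambda-t}\in\R .
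\end{equation}
By \eqref{eq:vec}, the limit $f_j=\lim_{\eps\downarrow0}1/g_j$ therefore exists in $\R$ for every regular $j$. Define
$$
I_\lambda=\{j:\ j\text{ is regular and }f_j\geq0\}.
$$
Let $x_j=\mu_j(\{\lambda\})=\lim i\eps g_j=\lim\eps w_j$. If $x_j>0$, then $N_j\to1/x_j$ and $f_j=0$, so $j\in I_\lambda$. In particular, $I_\lambda$ is nonempty whenever $\lambda$ is an atom.

\smallskip
\emph{Claim: If $j$ is regular, then $\psi_j(\gamma)=\lim_{\eps\downarrow0}\psi_j^\eps(\gamma)$ exists for every $\gamma\in\mathcal T_j$, and}
$$
(-1)^{\nu(\gamma)}\psi_j(\gamma)\geq0,\qquad\text{where }\nu(\gamma)=\#\{l\geq1:\ j_l\notin I_\lambda\}.
$$

We use induction on the length $r$, for all regular $j$ at once. For $r=0$ the limit is $1$. Let $r\geq1$ and $k=j_1$.

If $g_k^0\neq0$, then $k$ is regular and $f_k=1/g_k^0$. So $k\in I_\lambda$ exactly when $g_k^0>0$, and the claim follows from the induction hypothesis for $(j_1,\dots,j_r)$.

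If $g_k^0=0$, then $1/g_k$ has no finite limit, so $k\notin I_\lambda$. For $r=1$ the limit $\psi_j(\gamma)$ is zero. For $r\geq2$ put $m=j_2$. If $x_m>0$, then $m\in I_\lambda$, and \eqref{eq:g} gives $g_kg_m\to-c_kx_m<0$. The claim then follows from the induction hypothesis for $(j_2,\dots,j_r)$. If $x_m=0$, then \eqref{eq:g} gives
$$
|\psi_j^\eps(\gamma)|^2\leq\omega_{jk}\omega_{km}|g_k|^2|g_m|^2N_m=O(\eps w_m)\to0 .
$$
This proves the claim.

\smallskip
By Fatou's lemma and \eqref{eq:tree}, for every regular $j$ we have
$$
\psi_j\in\ell_2(\mathcal T_j),\qquad\psi_j(o)=1,\qquad(\lambda-T_j)\psi_j=f_j\delta_o .
$$
Suppose that $\lambda<\lambda'$ are atoms with $I_\lambda=I_{\lambda'}$, and use primes for the objects attached to $\lambda'$. Choose $j$ with $x_j'>0$. Then $T_j\psi_j'=\lambda'\psi_j'$, and $f_j\geq0$ because $j\in I_{\lambda'}=I_\lambda$. By the claim, $\psi_j\psi_j'\geq0$ at every vertex, so $\langle\psi_j,\psi_j'\rangle\geq1$. Hence
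$$
0\leq f_j=\langle(\lambda-T_j)\psi_j,\psi_j'\rangle=(\lambda-\lambda')\langle\psi_j,\psi_j'\rangle<0,
$$
a contradiction. So $\lambda\mapsto I_\lambda$ is injective on the atoms, and there are at most $2^n-1$ of them.

To attain the bound, take $D=0$ and the nilpotent variance $\eta(b)=\sum_{k<j}b_{kk}e_{jj}$. Then $1/g_j=z-h_j$, where $h_j=\sum_{k<j}g_k$. Suppose that $h_j$ is the Cauchy transform of a positive measure supported on exactly $2^{j-1}-1$ points, as is the case for $j=1$. On each of the $2^{j-1}$ complementary intervals, $z-h_j(z)$ increases from $-\infty$ to $\infty$. So $\mu_j$ consists of exactly one atom in each of these intervals, and $h_{j+1}$ has exactly $2^j-1$ poles. By induction, $\mu_s$ has $2^n-1$ atoms.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBL} S. T. Belinschi, H. Bercovici and W. Liu, \emph{The atoms of operator-valued free convolutions}, arXiv:1903.09002.

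\bibitem{GV} S. Gaubert and G. Vigeral, \emph{A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces}, Math. Proc. Cambridge Philos. Soc. 152 (2012).

\bibitem{G} L. Gurvits, \emph{Classical complexity and quantum entanglement}, J. Comput. System Sci. 69 (2004).

\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not. (2007), arXiv:math/0703510.

\bibitem{Hi} H. Hirai, \emph{A scaling characterization of nc-rank via unbounded gradient flow}, arXiv:2502.05412.

\bibitem{HMS} J. Hoffmann, T. Mai and R. Speicher, \emph{Computing the noncommutative inner rank by means of operator-valued free probability theory}, arXiv:2308.03667.

\bibitem{HSX} J. Huang, Z. Su and R. Xu, \emph{Non-symmetric vector Dyson equations}, arXiv:2607.16333.

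\bibitem{K} V. Kargin, \emph{An algebraic characterization of non-singular matrix semicircles}, arXiv:2604.23089.

\bibitem{KLW} M. Keller, D. Lenz and S. Warzel, \emph{On the spectral theory of trees with finite cone type}, arXiv:1001.3600.

\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{MSY} T. Mai, R. Speicher and S. Yin, \emph{The free field: realization via unbounded operators and Atiyah property}, J. Funct. Anal. 285 (2023).

\bibitem{P} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem{Sh} D. Shlyakhtenko, \emph{Random Gaussian band matrices and freeness with amalgamation}, Int. Math. Res. Not. (1996).

\bibitem{SS} D. Shlyakhtenko and P. Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc. 367 (2015).

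\bibitem{So} M. Soltanifar, \emph{On operator-valued semicircular random variables}, arXiv:1109.4973.

\bibitem{Sp} R. Speicher, \emph{Combinatorial theory of the free product with amalgamation and operator-valued free probability theory}, Mem. Amer. Math. Soc. 132 (1998), no. 627.

\bibitem{V} D. Voiculescu, \emph{Operations on certain non-commutative operator-valued random variables}, Ast\'erisque 232 (1995).

\bibitem{W} J. C. Willems, \emph{Least squares stationary optimal control and the algebraic Riccati equation}, IEEE Trans. Automat. Control 16 (1971).

\end{thebibliography}

\end{document}
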